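\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycla}{Claim}
\newtheorem{remark}{Remark}
\def\M{\mathcal{M}}
\def\EC{\mathcal{E}}
\def\E{\mathbb{E}}
\def\R{\mathtt{R}}
\def\C{\mathtt{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Far a Policy Can Stay Above the Optimal Efficiency in Markov Decision Processes with Linear Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite Markov decision process (MDP) with positive costs, the efficiency of a policy is the lower limit of its expected reward-to-cost ratio over $N$ steps. We ask by how much a single policy, satisfying a linear temporal logic task with probability one, can keep this expected ratio \emph{above} the optimal efficiency at every large $N$. With finite memory the surplus is $O(1/N)$. We show that unbounded memory can do much better, and we classify communicating product MDPs into four cases. In the main case, the task does not lower the optimal efficiency and an explicit index $\Gamma^\star$ is positive, which requires optimal behaviors with different cost rates. The best surplus then has order $N^{-1/2}$, with coefficient between $\Gamma^\star/24$ and $1.14\,\Gamma^\star$. The coefficient is also at most $\beta=0.738\ldots$ times the largest asymptotic standard deviation of an optimal behavior. The constant $\beta$ comes from Shepp's optimal stopping problem and is best possible. For general MDPs, either every vanishing surplus $\epsilon_N$ can be sustained, or every sustainable one satisfies $\sum_N\epsilon_N/N<\infty$. In a three-state example, this condition is also sufficient for monotone sequences.
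\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) are a standard model for systems that make decisions under uncertainty over long periods \cite{puterman}. Such a system is usually designed by optimizing a limit, but it is evaluated after finitely many steps, often at a time that the controller does not know. For the average reward, this distinction matters little: no policy exceeds the optimal long-run value by more than $O(1/N)$ in expectation after $N$ steps.

When actions consume resources, a more informative measure is \emph{efficiency}, the ratio of accumulated reward to accumulated cost. Von Essen and Jobstmann \cite{vej} optimize the expectation of the limiting ratio. Chen, Yin, Li and Yin \cite{chen} add a linear temporal logic (LTL) task that must hold with probability one (w.p.1), and they construct $\epsilon$-optimal stationary policies by perturbation. They also take the limit last. In their definition, a policy $\mu$ has an expected ratio $J_N^\mu$ at each horizon $N$, and its efficiency is $\liminf_N J^\mu_N$. Their results determine the optimal value $J^\varphi$ of this limit. They do not say from which side, or how slowly, it can be approached.

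It is known that adaptive decisions can bias a ratio. In the Chow--Robbins game \cite{chow}, a player stops a random walk so as to maximize its expected average. Shepp \cite{shepp} and Walker \cite{walker} solved the Brownian version; see also \cite{cf}. Shin, Ramdas and Rinaldo \cite{shin} bound the bias of adaptively collected sample means in bandit problems. Goetzmann et al.\ \cite{gisw} show how a fund manager can inflate performance measures by reacting to past results. We borrow from these works the idea of protecting a good record and diluting a bad one. In our setting, however, the controller cannot stop, it must be ahead at all large horizons at once, and it is constrained by the dynamics and the task.

In this work, we study the sequences $\epsilon_N\to0$ for which one policy satisfies the task w.p.1 and has $J^\mu_N\ge J^\varphi+\epsilon_N$ for all large $N$. We are not aware of an earlier treatment of this question. Suppose that the product MDP is communicating and that the task does not lower its optimal efficiency. We prove that a surplus of order $N^{-1/2}$ can be sustained exactly when some maximal accepting end component contains optimal behaviors with different cost rates, at least one of which has positive asymptotic variance. We determine the best coefficient up to an absolute factor. We also prove that, measured in standard deviations, the coefficient is at most
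\[
\beta=(1-\alpha^2)\sqrt{2\pi}=0.738\ldots,
\]
where $\alpha=0.8399\ldots$ is Shepp's constant, and that $\beta$ cannot be lowered. These results are part of a classification of all communicating product MDPs. For general MDPs, we prove a dichotomy based on an integral test.

Section~II collects the background, and Section~III states the problem. Communicating MDPs are treated in Section~IV and general MDPs in Section~V. Section~VI analyzes two examples that establish sharpness, and Section~VII concludes. Four auxiliary claims are proved in the Appendix.

\section{Preliminary}
\subsection{Markov Decision Processes}
An MDP $\M$ has a finite state set $S$, an initial state $s_0$, finite nonempty action sets $A(s)$, and transition probabilities $P(s'\mid s,a)$. Policies may be randomized and history dependent. A random initial choice among countably many policies is again a policy. A policy has \emph{finite memory} if the state, action and memory together form a finite time-homogeneous Markov chain. Stationary policies are a special case.

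We identify a sub-MDP with its set of state-action pairs. An \emph{end component} (EC) is a strongly connected sub-MDP, and an MEC is a maximal EC. The MDP is \emph{communicating} if it is itself an EC.

For a function $f$ on state-action pairs, write
\[
f_N=\sum_{t=0}^{N-1}f(s_t,a_t)=N\ip{x_N}{f},
\]
where $x_N$ is the empirical distribution of the first $N$ pairs. For $g:S\to\mathbb R$, let $Pg(s,a)=\sum_{s'}P(s'\mid s,a)g(s')$. Then
\begin{equation}\label{eq:tele}
(g-Pg)_N=M^g_N+g(s_0)-g(s_N),
\end{equation}
where $M^g_N=\sum_{t<N}\big(g(s_{t+1})-Pg(s_t,a_t)\big)$. Under every policy, $M^g$ is a martingale with bounded increments.

For a sub-MDP $\EC$, let $X(\EC)$ be the polytope of probability vectors $x$ on $\EC$ such that $\ip{x}{g-Pg}=0$ for all $g$. We use three standard facts \cite{puterman,bk,kallenberg}.
\begin{itemize}
\item[(F1)] Under any policy, w.p.1, the pairs used infinitely often form an EC $\EC_\infty$, and the distance from $x_N$ to $X(\EC_\infty)$ tends to $0$.
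\item[(F2)] Each vertex of $X(\EC)$ is the stationary distribution of a recurrent class of a deterministic stationary policy. In particular, it is supported in an MEC. If $\EC$ is an EC, this policy can be chosen unichain on $\EC$.
\item[(F3)] If $\ip{x}{f}\le0$ on $X(\EC)$, then $f\le g-Pg$ on $\EC$ for some $g$. This is linear programming duality.
\end{itemize}
Throughout, $L$ denotes a constant that is independent of $N$ and may change from line to line.

\subsection{Ratio Objectives and LTL Tasks}
Let $\R$ be a real reward function, and let $\C$ be a cost function with $0<c_{\min}\le\C\le c_{\max}$. Following \cite{chen}, define
\[
J^\mu_N=\E^\mu\!\left[\frac{\R_N}{\C_N}\right],\qquad J^\mu=\liminf_{N\to\infty}J^\mu_N .
\]
For an EC $\EC$, put $\rho(\EC)=\max_{x\in X(\EC)}\ip{x}{\R}/\ip{x}{\C}$.

As in \cite{chen}, $\M$ is already the product of the system with a deterministic Rabin automaton for the task $\varphi$. Thus there are pairs $(B_i,G_i)$ of state sets, and a path satisfies $\varphi$ if, for some $i$, it visits $G_i$ infinitely often and $B_i$ finitely often. An EC is \emph{accepting} if it meets $G_i$ and avoids $B_i$ for some $i$. An MAEC is a maximal accepting EC.

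We keep the assumption of \cite{chen} that $\varphi$ can be satisfied w.p.1 from every state. Let $\Pi^\varphi$ be the set of policies that do so. Let $v(s)$ be the supremum of $J^\mu$ over $\Pi^\varphi$ when the initial state is $s$, and put $J^\varphi=v(s_0)$.

\subsection{Block Policies}
The next construction uses the familiar device of spending a vanishing fraction of time on the task; see, e.g., \cite{cd}.

\begin{mydef}[\bf Block Policies]\upshape
Let $\EC$ be an EC, and let $y_1,\dots,y_m$ be the vertices of $X(\EC)$. A \emph{block policy} on $\EC$ divides time into blocks, the $k$th of length $|S|+k^2$. At the start of each block, it chooses a \emph{label} $x=\sum_jp_jy_j\in X(\EC)$, possibly depending on the history. It plays uniformly random actions of $\EC$ for $|S|$ steps. Then, for each $j$, it plays the unichain policy of $y_j$ for $\ell_j$ steps, where $\sum_j\ell_j=k^2$ and $|\ell_j-p_jk^2|\le1$.
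\end{mydef}

\begin{mycla}\label{cl:block}
Start a block policy in $\EC$, and let $x^{(t)}$ be the label at time $t$. Every state of $\EC$ is visited infinitely often w.p.1. For every $f$,
\[
\Big\|f_N-\sum_{t<N}\ip{x^{(t)}}{f}\Big\|_{L^2}=O(N^{2/3}).
\]
If $f\ge0$ and $\ip{x}{f}=0$ for all labels $x$, then $\E f_N=O(N^{1/3})$.
\end{mycla}

The following description of $v$ is essentially that of \cite{chen}.

\begin{mycla}\label{cl:value}
The function $v$ satisfies $v\ge Pv$, is constant on each EC, and is at least $\rho(\EC)$ on each MAEC $\EC$. For $\mu\in\Pi^\varphi$ and every $t$, we have $\limsup_NJ_N^\mu\le\E^\mu v(s_t)$. From each state $s$, some policy in $\Pi^\varphi$ has $J_N^\mu\to v(s)$. If $\M$ is communicating, then $v$ equals the maximum of $\rho(\EC)$ over the MAECs.
\end{mycla}

\subsection{Shepp's Stopping Problem}
Let $\alpha=0.83992\ldots$ solve $\alpha=(1-\alpha^2)\int_0^\infty e^{\lambda\alpha-\lambda^2/2}d\lambda$, and let $\beta=(1-\alpha^2)\sqrt{2\pi}$. For a standard Brownian motion $W$, define
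\begin{align*}
\Psi(t,z)&=(1-\alpha^2)\int_0^\infty e^{\lambda z-\lambda^2t/2}\,d\lambda,\\
T(r)&=\inf\{u\ge0: W_u\ge\alpha\sqrt{r+u}\}.
\end{align*}
Then $\Psi(t,0)=\beta/(2\sqrt t)$, and $T(r)$ is finite w.p.1. We use the following result of \cite{shepp,walker}, as stated in \cite[Lemma~1]{cf}:
\begin{equation}\label{eq:shepp}
\Psi(t,z)\ge \frac zt\quad(t>0,\ z\in\mathbb R),\qquad
\E\frac{W_{T(1)}}{1+T(1)}=\frac\beta2 .
\end{equation}

\begin{mycla}\label{cl:mart}
Let $Y$ be a martingale with $Y_0=0$, increments bounded by $K$, and predictable quadratic variation $\langle Y\rangle$. For $n\le N$, put $\xi=Y_n/\sqrt N$ and $w=\langle Y\rangle_n/N$. For $u>0$ and $z\ge0$,
\begin{align}
\E\frac{\xi^+}{u+w}&\le\frac{\beta}{2\sqrt u}+o(1),\label{eq:m1}\\
\E\xi^+&\le\sqrt{z/2\pi}+\sqrt{\E(w-z)^+}+o(1),\label{eq:m2}\\
\E\xi^+&\ge\sqrt{z/2\pi}-\sqrt{\E(z-w)^+}-o(1),\label{eq:m3}
\end{align}
as $N\to\infty$. The error terms depend only on $N$, $K$ and $u$.
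\end{mycla}

\section{Problem Formulation}
By Claim~\ref{cl:value}, no policy in $\Pi^\varphi$ stays above $J^\varphi$ by a fixed amount. We therefore consider vanishing amounts. A \emph{null sequence} is a sequence of positive numbers tending to $0$.

\begin{myprob}[\bf Sustainable Surplus]\label{prob}
Call a null sequence $(\epsilon_N)$ \emph{sustainable} if there is a policy $\mu\in\Pi^\varphi$ such that
\[
J^\mu_N\ge J^\varphi+\epsilon_N\quad\text{for all sufficiently large }N.
\]
Given $\M$, $\R$ and $\C$, determine how slowly a sustainable sequence can decay.
\end{myprob}

\begin{remark}
The policy may not depend on $N$. It cannot prepare for one evaluation time at the expense of later ones.
\end{remark}

For the problem in \cite{chen}, stationary policies suffice. For Problem~\ref{prob}, the classical bias calculation for ratio estimators shows that they achieve very little.

\begin{mypro}\label{pr:finite}
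If $\mu$ has finite memory, then $J^\mu_N=J^\mu+O(1/N)$.
\end{mypro}
\begin{proof}
Let $T$ be the time at which the closed-loop chain enters a recurrent class. Replacing steps $0,\dots,N-1$ by steps $T,\dots,T+N-1$ changes the ratio by $O(T/N)$, and $\E T<\infty$. So we may assume that the chain is irreducible, with mean reward $r$ and mean cost $c$.

The Poisson equation gives $\R_N-(r/c)\C_N=Y_N+O(1)$ and $\C_N-cN=Y'_N+O(1)$, where $Y$ and $Y'$ are centered martingales with bounded increments. By the Cauchy--Schwarz inequality,
\[
\E\frac{Y_N}{\C_N}=\E\frac{Y_N(cN-\C_N)}{cN\,\C_N}=O(1/N).\qedhere
\]
\end{proof}

\section{Case of Communicating MDPs}
In this section, $\M$ is communicating and $\rho=\rho(\M)$. This is the optimal efficiency without the task, so $J^\varphi\le\rho$.

\textbf{General Idea:} A policy can gain a surplus in two ways.
\begin{itemize}
\item It can react to noise, using an optimal behavior of low cost rate when its record is good and one of high cost rate when its record is bad.
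\item It can postpone its commitment to the task until a random time with a heavy tail.
\end{itemize}
Sections~IV-A to IV-C quantify the first effect. Section~IV-D combines it with the second.

\subsection{The Surplus Index}
By (F3), there is a function $h$ on $S$ such that
\[
\Delta:=h-Ph-(\R-\rho\C)\ge0 .
\]
Let $V(s,a)$ be the variance of $h(s')$ for $s'\sim P(\cdot\mid s,a)$. The martingale $M=M^h$ has predictable quadratic variation $V_N$. By \eqref{eq:tele},
\begin{equation}\label{eq:Z}
Z_N:=\R_N-\rho\C_N=M_N-\Delta_N+O(1).
\end{equation}
Hence, uniformly over all policies,
\begin{equation}\label{eq:dec}
J^\mu_N-\rho=\E\frac{M_N}{\C_N}-\E\frac{\Delta_N}{\C_N}+O(1/N).
\end{equation}

\begin{mydef}[\bf Surplus Index]\upshape
For an EC $\EC$, let $F(\EC)=\{x\in X(\EC):\ip{x}{\Delta}=0\}$. This is the face of $X(\EC)$ on which the efficiency equals $\rho$. Let $c^-$ and $c^+$ be the minimum and maximum of $\ip{x}{\C}$ on $F(\EC)$. Define
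\[
\theta(\EC)=1-\frac{c^-}{c^+},\qquad
\sigma(\EC)=\max_{x\in F(\EC)}\frac{\sqrt{\ip{x}{V}}}{\ip{x}{\C}},
\]
and $\Gamma(\EC)=\theta(\EC)\sigma(\EC)$. All three are $0$ if $F(\EC)$ is empty. Let $\Gamma^\star$ and $\sigma^\star$ be the maxima of $\Gamma(\EC)$ and $\sigma(\EC)$ over the MAECs.
\end{mydef}

These quantities do not depend on the choice of $h$. Indeed, on the recurrent class of a vertex of $F(\EC)$, the function $h$ solves a Poisson equation, which determines it up to a constant.

Under a block policy with constant label $x\in F(\EC)$, the martingale central limit theorem shows that $\sqrt N(\R_N/\C_N-\rho)$ is asymptotically normal with standard deviation $\sqrt{\ip{x}{V}}/\ip{x}{\C}$. Thus $\sigma(\EC)$ is the largest asymptotic standard deviation of an optimal behavior in $\EC$, and $\theta(\EC)$ is the relative spread of the optimal cost rates.

\subsection{A Policy with Square-Root Surplus}

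\begin{algorithm}[t]
\caption{Surplus Policy}\label{alg}
\KwIn{An EC $\EC$ with $\Gamma(\EC)>0$}
Choose $x^0,x^-,x^+\in F(\EC)$ attaining $\sigma(\EC)$, $c^-$, $c^+$\;
$\lambda\gets\ip{x^0}{\C}/(3c^+)$\;
$x^1\gets(1-\lambda)x^0+\lambda x^-$, \ $x^2\gets(1-\lambda)x^0+\lambda x^+$\;
Play uniformly until a state of $\EC$ is reached, then reset the time and the accumulated reward and cost\;
Follow the block policy on $\EC$ that gives a block starting at time $t$ the label $x^1$ if $\R_t>\rho\C_t$, and $x^2$ otherwise\;
\end{algorithm}

\begin{mypro}\label{pr:lower}
Let $\EC$ be an EC with $\Gamma(\EC)>0$. The policy $\mu$ of Algorithm~\ref{alg} satisfies $\E\Delta_N=O(N^{1/3})$ and
\[
\liminf_{N\to\infty}\sqrt N\,(J^\mu_N-\rho)\ge\Gamma(\EC)/24 .
\]
If $\EC$ is an MAEC, then $\mu\in\Pi^\varphi$.
\end{mypro}
\begin{proof}
The time spent in line~4 has finite mean. As in Proposition~\ref{pr:finite}, it changes $J_N^\mu$ by $O(1/N)$, so assume that $s_0$ lies in $\EC$. The assertions about $\Delta_N$ and the task follow from Claim~\ref{cl:block}.

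Write $\theta=\theta(\EC)$, $\sigma=\sigma(\EC)$, $c_i=\ip{x^i}{\C}$ and $d=c_2-c_1$. Then $d=\theta c_0/3$ and $c_1\le c_0\le c_2$. Hence
\begin{equation}\label{eq:cs}
c_1\ge\tfrac23c_0,\qquad c_1c_2\le\tfrac43c_0^2,\qquad c_2/c_1\le\tfrac32 .
\end{equation}
Since $\lambda\le1/3$, both labels satisfy $\frac23\sigma^2c_0^2\le\ip{x^i}{V}\le\sigma^2c_2^2$. Claim~\ref{cl:block} for $f=V$, together with \eqref{eq:m2} and \eqref{eq:m3}, gives
\begin{equation}\label{eq:pos}
\sqrt{\tfrac23}\,\sigma c_0-o(1)\le\sqrt{\frac{2\pi}{t}}\;\E M_t^+\le\sigma c_2+o(1)
\end{equation}
as $t\to\infty$.

Let $I_t$ indicate that the label at time $t$ is $x^1$. Put $p=\frac1N\sum_{t<N}I_t$ and $\xi=M_N/\sqrt N$. By Claim~\ref{cl:block}, $\C_N/N-(c_2-dp)\to0$ in $L^2$. Since $\xi$ is bounded in $L^2$, \eqref{eq:dec} gives
\[
\sqrt N(J_N^\mu-\rho)=\E\frac{\xi}{c_2-dp}+o(1).
\]
We have the identity
\[
\frac1{c_2-dp}=\frac1{c_2}+\frac{d}{c_1c_2}\left(p-\frac{dp(1-p)}{c_2-dp}\right),
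\]
whose last fraction lies in $[0,d/(4c_1)]$. As $\E\xi=0$,
\begin{equation}\label{eq:lin}
\E\frac{\xi}{c_2-dp}\ge\frac d{c_1c_2}\left(\E[\xi p]-\frac d{4c_1}\E\xi^+\right).
\end{equation}

Let $t'$ be the start of the block containing $t<N$. Then $t'$ is deterministic, $t'/t\to1$, and $I_t=\mathbf 1\{Z_{t'}>0\}$. By the martingale property,
\[
\E[M_NI_t]=\E[M_{t'}I_t]\ge\E M_{t'}^+-\E|M_{t'}-Z_{t'}| .
\]
The last term is $O(t^{1/3})$ by \eqref{eq:Z}. Summing over $t$ and using \eqref{eq:pos}, we obtain
\[
\E[\xi p]\ge(2/3)^{3/2}\sigma c_0/\sqrt{2\pi}-o(1).
\]
By \eqref{eq:cs} and \eqref{eq:pos}, the subtracted term in \eqref{eq:lin} is at most $\sigma c_0/(8\sqrt{2\pi})+o(1)$. Also $d/(c_1c_2)\ge\theta/(4c_0)$. The lower limit is therefore at least
\[
\frac{(2/3)^{3/2}-1/8}{4\sqrt{2\pi}}\,\theta\sigma>0.0418\,\theta\sigma>\frac{\theta\sigma}{24}.\qedhere
\]
\end{proof}

\subsection{Upper Bounds for Arbitrary Policies}
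The main step in the next proof is a tangent inequality. It bounds the accumulated cost from below by an affine function of the quadratic variation. This turns an arbitrary policy into a stopping rule for Shepp's problem.

\begin{mypro}\label{pr:upper}
If $J^\varphi=\rho$, then every $\mu\in\Pi^\varphi$ satisfies
\[
\limsup_{N\to\infty}\sqrt N\,(J^\mu_N-\rho)\le\min\{\beta\sigma^\star,\ 1.14\,\Gamma^\star\}.
\]
\end{mypro}
\begin{proof}
\emph{Step 1: localization.} We may assume that $J_N^\mu\ge\rho$ for infinitely many $N$, and we take limits along these $N$. By \eqref{eq:dec}, $\E\Delta_N=O(\sqrt N)$, so $\ip{x_N}{\Delta}\to0$ in probability.

Let $\mathbf E$ be the first MAEC, in a fixed order, that contains $\EC_\infty$. It exists w.p.1 because $\mu\in\Pi^\varphi$. By (F1) and compactness, $F(\mathbf E)$ is nonempty w.p.1, and the distance from $x_N$ to $F(\mathbf E)$ tends to $0$ in probability.

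Fix $m$ and a history $\eta$ up to time $m$ that has positive probability. In Steps 1--3, all probabilities and expectations are from now on conditional on $\eta$. Let $\EC$ be a most likely value of $\mathbf E$, and let $q_\eta=\Pr(\mathbf E\ne\EC)$. The symbols $\theta,\sigma,c^\pm$ refer to $\EC$. Put
\[
\xi=\frac{M_N-M_m}{\sqrt N},\qquad w=\frac{V_N-V_m}N,\qquad c=\frac{\C_N}N .
\]
Then $\E\xi=0$, $\E\xi^2\le L$, and $\sqrt N\,\E[M_N/\C_N]=\E[\xi/c]+o(1)$.

Let $(\hat c,\hat w)$ be the point nearest to $(c,w)$ in the convex set
\[
Q=\{(\ip{x}{\C},\ip{x}{V}):x\in F(\EC)\}.
\]
The first two moments of the distance between these points are at most $Lq_\eta+o(1)$. Below, $\lesssim$ denotes an inequality up to an additive error $L\sqrt{q_\eta}+o(1)$, with $L$ independent of $m$ and $\eta$. By Cauchy--Schwarz, exchanging $(c,w)$ and $(\hat c,\hat w)$ in the expectations below causes only such an error.

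\emph{Step 2: the spread bound.} We have $c^-\le\hat c\le c^+$ and $\hat w\le(\sigma c^+)^2$. Since $\E\xi=0$, \eqref{eq:m2} gives
\begin{equation}\label{eq:u1}
\E\frac\xi c\lesssim\Big(\frac1{c^-}-\frac1{c^+}\Big)\E\xi^+
\lesssim\frac{\sigma\theta}{(1-\theta)\sqrt{2\pi}} .
\end{equation}

\emph{Step 3: the tangent bound.} Suppose $\sigma>0$. Let $c_0$ be the cost rate of a point of $F(\EC)$ that attains $\sigma$. The function $(c',w')\mapsto\sigma^2c'^2-w'$ is nonnegative on $Q$ and vanishes at $(c_0,\sigma^2c_0^2)\in Q$. Its derivative at that point in the direction of $(\hat c,\hat w)$ is therefore nonnegative. This says that
\[
2\sigma^2c_0\,\hat c\ge\sigma^2c_0^2+\hat w .
\]
Applying \eqref{eq:m1} with $u=\sigma^2c_0^2$, we get
\begin{equation}\label{eq:u2}
\E\frac\xi c\lesssim2\sigma^2c_0\,\E\frac{\xi^+}{\sigma^2c_0^2+w}\lesssim\beta\sigma .
\end{equation}
If $\sigma=0$, the bound $\E[\xi/c]\lesssim\beta\sigma$ follows from \eqref{eq:u1}.

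Multiply \eqref{eq:u1} by $1-\theta$ and \eqref{eq:u2} by $\theta$, and add. Since $\beta+1/\sqrt{2\pi}<1.14$, this gives $\E[\xi/c]\lesssim1.14\,\theta\sigma$.

\emph{Step 4: averaging.} Average over the finitely many histories $\eta$, and drop the term in $\Delta_N$ from \eqref{eq:dec}. We obtain
\[
\limsup_N\sqrt N(J_N^\mu-\rho)\le\min\{\beta\sigma^\star,1.14\,\Gamma^\star\}+L\,\E\sqrt{q_\eta}.
\]
By L\'evy's zero--one law, $q_\eta\to0$ w.p.1 as $m\to\infty$. Bounded convergence completes the proof.
\end{proof}

If the index of the whole MDP vanishes, the surplus drops to order at most $1/N$.

\begin{mypro}\label{pr:rigid}
If $\Gamma(\M)=0$, then there is $L$ such that $J_N^\mu\le\rho+L/N$ for all policies $\mu$ and all $N$.
\end{mypro}
\begin{proof}
Suppose that $\ip{x}{f}\le0$ on $F(\M)$. For large $\lambda\ge0$, we have $\ip{y}{f-\lambda\Delta}\le0$ at every vertex $y$ of $X(\M)$. By (F3) and \eqref{eq:tele}, for some $g$,
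\begin{equation}\label{eq:lift}
f_N\le\lambda\Delta_N+M^g_N+O(1).
\end{equation}
Put $D=\E\Delta_N$. We show that
\begin{equation}\label{eq:D}
\E[M_N/\C_N]\le L\sqrt{D+1}/N .
\end{equation}

If $\sigma(\M)=0$, apply \eqref{eq:lift} to $f=V$. Then $\E M_N^2=\E V_N\le L(D+1)$, which gives \eqref{eq:D}.

If $\theta(\M)=0$, let $c$ be the common cost rate on $F(\M)$, and apply \eqref{eq:lift} to $f=\pm(\C-c)$. Since $\Delta_N^2\le LN\Delta_N$, we get $\E(\C_N-cN)^2\le LN(D+1)$. Now \eqref{eq:D} follows from Cauchy--Schwarz, because
\[
\E\frac{M_N}{\C_N}=\E\frac{M_N(cN-\C_N)}{cN\,\C_N}.
\]

In both cases, \eqref{eq:dec} gives $N(J_N^\mu-\rho)\le L\sqrt{D+1}-D/c_{\max}+L$. The right side is bounded above over $D\ge0$.
\end{proof}

\subsection{Classification of Communicating MDPs}
The next claim shows that postponing the task preserves a surplus, up to a factor that vanishes as slowly as we like.

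\begin{mycla}\label{cl:post}
Let $r_N>0$ and $e_N(\mu)=(J^\mu_N-J^\varphi)/r_N$. Let $\nu$ be any policy with $\liminf_Ne_N(\nu)>0$. Suppose that, for each $t$, a policy $\nu^t\in\Pi^\varphi$ agrees with $\nu$ during the first $t$ steps and satisfies $\liminf_Ne_N(\nu^t)\ge0$. Suppose also that $\inf_{t,N}e_N(\nu^t)>-\infty$. Then every null sequence with $\epsilon_N=o(r_N)$ is sustainable.
\end{mycla}

\begin{mythm}\label{th:comm}
Let the product MDP $\M$ be communicating. Exactly one of the following cases holds.
\begin{itemize}
\item[(A)] $J^\varphi<\rho$. Then every null sequence is sustainable.
\item[(B)] $J^\varphi=\rho$ and $\Gamma^\star>0$. Then some $\mu\in\Pi^\varphi$ has
\[
\liminf_N\sqrt N(J^\mu_N-J^\varphi)\ge\Gamma^\star/24,
\]
and every $\mu\in\Pi^\varphi$ has
\[
\limsup_N\sqrt N(J^\mu_N-J^\varphi)\le\min\{\beta\sigma^\star,1.14\,\Gamma^\star\}.
\]
\item[(C)] $J^\varphi=\rho$ and $\Gamma^\star=0<\Gamma(\M)$. Then a null sequence is sustainable if and only if it is $o(N^{-1/2})$.
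\item[(D)] $J^\varphi=\rho$ and $\Gamma(\M)=0$. Then every sustainable sequence is $O(1/N)$.
\end{itemize}
\end{mythm}
\begin{proof}
We have $J^\varphi\le\rho$. We also have $\Gamma^\star\le\Gamma(\M)$, because $F(\EC)\subseteq F(\M)$. So the cases are exclusive and exhaustive. Case (B) follows from Propositions~\ref{pr:lower} and~\ref{pr:upper}, and case (D) from Proposition~\ref{pr:rigid}.

In case (A), let $\nu$ be a block policy on $\M$ whose constant label attains $\rho$. Let $\nu^t$ switch at time $t$ to the optimal policy of Claim~\ref{cl:value}. Then $J_N^\nu\to\rho$ and $J_N^{\nu^t}\to J^\varphi$, and all ratios are uniformly bounded. Apply Claim~\ref{cl:post} with $r_N=1$.

In case (C), necessity follows from Proposition~\ref{pr:upper}. For sufficiency, let $\nu$ be the policy of Algorithm~\ref{alg} with input $\M$. By Claim~\ref{cl:value}, there are an MAEC $\EC$ and a point $x\in F(\EC)$. After time $t$, let $\nu^t$ play uniformly until it reaches $\EC$, and then follow the block policy with constant label $x$. Thus $\nu^t\in\Pi^\varphi$.

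Under $\nu^t$, we have $\E\Delta_N=O(N^{1/3})$ uniformly in $t$. So \eqref{eq:dec} gives $|J^{\nu^t}_N-\rho|\le L/\sqrt N$ uniformly in $t$. For fixed $t$, we have $\C_N/N\to c=\ip{x}{\C}$ in $L^2$, and therefore
\[
\sqrt N(J^{\nu^t}_N-\rho)=\E\Big[\frac{M_N}{\sqrt N}\Big(\frac N{\C_N}-\frac1c\Big)\Big]+o(1)\to0 .
\]
Apply Claim~\ref{cl:post} with $r_N=N^{-1/2}$.
\end{proof}

\begin{remark}
For rational data, the case can be identified in time polynomial in the size of $\M$. The MAECs and the values $\rho(\EC)$ are computed as in \cite{chen}. Linear programs then give $h$, $c^-$, $c^+$ and $\max_{x\in F(\EC)}\ip{x}{V}$, which decide whether $\Gamma(\EC)>0$.
\end{remark}

\section{Solution to the General Case}
\subsection{Overview}
In a non-communicating MDP, one irreversible random transition can affect the ratio by a constant amount. The surplus may then be much larger than $N^{-1/2}$, even when postponing the task gains nothing. However, the expected number of such transitions is bounded, and each affects mainly the horizons comparable to its own time. This leads to a summability condition.

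Let $\M^\circ$ consist of the pairs $(s,a)$ with $Pv(s,a)=v(s)$. Suppose that $\mu\in\Pi^\varphi$ has $\limsup_NJ_N^\mu\ge J^\varphi$. By Claim~\ref{cl:value}, $\E v(s_t)=v(s_0)$ for all $t$, so $\mu$ uses only pairs of $\M^\circ$ w.p.1.

This applies to the optimal policy of Claim~\ref{cl:value} from each state. Hence every state has an action in $\M^\circ$. Let $J^\circ$ be the optimal efficiency of $\M^\circ$ from $s_0$ without the task. Then $J^\circ\ge J^\varphi$. For communicating MDPs, $\M^\circ=\M$ and $J^\circ=\rho$.

\subsection{The Dichotomy}
\begin{mythm}\label{th:gen}
If $J^\circ>J^\varphi$, then every null sequence is sustainable. If $J^\circ=J^\varphi$, then every sustainable sequence satisfies $\sum_N\epsilon_N/N<\infty$.
\end{mythm}
\begin{proof}
Apply Claim~\ref{cl:value} to $\M^\circ$ with the task \emph{true}, whose MAECs are the MECs. It gives a value function $u$ with $u(s_0)=J^\circ$, and a policy $\nu$ of $\M^\circ$ with $J_N^\nu\to J^\circ$.

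Suppose $J^\circ>J^\varphi$. Let $\nu^t$ follow $\nu$ for $t$ steps and then switch to the optimal policy for $\varphi$. Then $J_N^{\nu^t}\to\E^\nu v(s_t)=J^\varphi$. Claim~\ref{cl:post} with $r_N=1$ proves the first assertion.

Suppose $J^\circ=J^\varphi$, and let $\mu$ sustain $(\epsilon_N)$. As noted above, we may work in $\M^\circ$. On each MEC $\EC$, the function $u$ is constant and at least $\rho(\EC)$. By (F2), $\ip{x}{\R-u\C}\le0$ on $X(\M^\circ)$. By (F3), \eqref{eq:tele} and summation by parts, for some $g$,
\[
\R_N\le u(s_N)\C_N-\sum_{t=1}^N\big(u(s_t)-u(s_{t-1})\big)\C_t+M_N^g+L .
\]

Let $\chi$ be the indicator of the pairs that lie in no MEC, and put $p_t=\E\chi(s_{t-1},a_{t-1})$. By (F2), $\ip{x}{\chi}=0$ on $X(\M^\circ)$. So (F3) and \eqref{eq:tele} give $\sum_tp_t<\infty$.

The value of $u$ changes only at steps with $\chi=1$. Moreover, $\E u(s_N)\le J^\circ$ and $\C_t/\C_N\le Lt/N$. Dividing by $\C_N$ and taking expectations yields
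\[
J^\mu_N-J^\varphi\le\frac LN\sum_{t=1}^Ntp_t+\frac L{\sqrt N}.
\]
Finally, $\sum_NN^{-2}\sum_{t\le N}tp_t\le2\sum_tp_t<\infty$, and $\sum_NN^{-3/2}<\infty$.
\end{proof}

\section{Case Studies}
\subsection{Case Study 1: The Constant $\beta$ Is Sharp}
\textbf{MDP Model:} For $b>4$, the MDP $\M_b$ has states $-1,0,1$, initial state $0$, and reward $\R(s,a)=s$. Two actions are available at every state. Action \emph{idle} costs $1$ and leads to state $0$. Action \emph{work} costs $1+b$ and leads to $1$ or $-1$ with equal probability.

\textbf{LTL Task:} State $1$ must be visited infinitely often. The only MAEC is $\M_b$ itself.

\textbf{Solution Analysis:} We have $J^\varphi=\rho=0$. Taking $h(s)=s$ gives $\Delta=0$, and $V$ is the indicator of \emph{work}. So $\M_b$ is in case (B), and
\[
\sigma^\star=\max_{0\le p\le1}\frac{\sqrt p}{1+bp}=\frac1{2\sqrt b}.
\]
If the task were to remain in state $0$ eventually, the same MDP would be in case (C).

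Shepp's stopping time $T(r)$ is nondecreasing in $r$. This is what allows one policy to be nearly optimal at all large horizons.

\begin{mythm}\label{th:sharp}
There are deterministic policies $\mu_b\in\Pi^\varphi$ for $\M_b$ such that
\[
\lim_{b\to\infty}\ \liminf_{N\to\infty}\ \frac{\sqrt N\,(J^{\mu_b}_N-J^\varphi)}{\sigma^\star}=\beta .
\]
\end{mythm}
\begin{proof}
Proposition~\ref{pr:upper} gives the upper bound. Let $U_n$ be the sum of the outcomes of the first $n$ work steps, which is a simple random walk. Let $n_t$ be the number of work steps before time $t$. Policy $\mu_b$ works at time $t$ exactly when
\[
U_{n_t}<\alpha\sqrt{t/b+n_t}.
\]
It cannot idle forever, so it satisfies the task w.p.1.

Put $k=N/b$. Since $\R_N=U_{n_N}-s_N$ and $\C_N=b(k+n_N)$,
\begin{equation}\label{eq:ex}
\frac{\sqrt N\,J_N^{\mu_b}}{\sigma^\star}=2\,\E\frac{\sqrt k\,U_{n_N}}{k+n_N}+o(1).
\end{equation}
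Doob's inequality on the ranges $2^jk\le k+n<2^{j+1}k$ gives
\begin{equation}\label{eq:ui}
\E\sup_n\frac{k\,U_n^2}{(k+n)^2}\le\sum_{j\ge0}8\cdot2^{-j}=16 .
\end{equation}
The same argument shows that $\sup_u|W_u|/(1+u)$ is integrable.

Let $\tau(t)=\min\{n\ge0:U_n\ge\alpha\sqrt{t/b+n}\}$ and $\delta=b^{-1/2}$. At times $t\le N$, the policy idles if $n_t=\tau(N)$. At times $t\ge(1-\delta)N$, it works if $n_t<\tau((1-\delta)N)$. Hence
\[
\min\{\tau((1-\delta)N),\ \delta N-1\}\le n_N\le\tau(N).
\]

Fix $b$ and let $N\to\infty$. By Donsker's theorem and Skorokhod's representation, we may assume that $U_{\lfloor ku\rfloor}/\sqrt k\to W_u$ locally uniformly, w.p.1. At $u=T(1+\delta)$, we have $W_u>\alpha\sqrt{1+u}$. For all $u\le T(1-2\delta)$, we have $W_u<\alpha\sqrt{1-\delta+u}$. Thus $n_N/k$ is bounded, and all its limit points lie in
\[
\mathcal I_b=\big[\min\{T(1-2\delta),\delta b\},\ T(1+\delta)\big].
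\]
By Fatou's lemma, justified by \eqref{eq:ui}, the lower limit of \eqref{eq:ex} is at least $2\,\E\min_{u\in\mathcal I_b}W_u/(1+u)$.

Now let $b\to\infty$, so that $\delta\to0$ and $\delta b\to\infty$. Path continuity gives $T(1-2\delta)\uparrow T(1)$. By the strong Markov property, $W$ strictly exceeds the smooth boundary $\alpha\sqrt{1+u}$ at times arbitrarily soon after $T(1)$. Hence $T(1+\delta)\downarrow T(1)$ w.p.1. By dominated convergence and \eqref{eq:shepp}, the lower bound tends to $\beta$.
\end{proof}

\subsection{Case Study 2: The Integral Test Is Sharp}
\textbf{MDP Model:} At $s_0$, the controller may wait, or move to one of two absorbing states $s_+,s_-$ with equal probability. Both actions have reward $0$ and cost $1$. Each step at $s_+$ has reward $2$ and cost $2$. Each step at $s_-$ has reward $-1$ and cost $1$.

\textbf{LTL Task:} The system must eventually leave $s_0$. Here $J^\circ=J^\varphi=0$.

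\begin{mypro}
In this MDP, a nonincreasing null sequence is sustainable if and only if $\sum_N\epsilon_N/N<\infty$.
\end{mypro}
\begin{proof}
Necessity is Theorem~\ref{th:gen}. Suppose that exactly $t$ steps are spent at $s_0$. The expected ratio is $0$ for $N\le t$. For $z=t/N<1$, it is
\[
\frac12\Big(\frac{2(1-z)}{2-z}-(1-z)\Big)=\frac{z(1-z)}{2(2-z)} .
\]
This is nonnegative, and it exceeds $1/22$ for $z\in[1/4,1/2]$.

If the series converges, then $\sum_j\epsilon_{2^j}<\infty$ by Cauchy condensation. So we can draw a finite random $t$ with $\Pr(t=2^j)\ge22\,\epsilon_{2^{j+1}}$ for all large $j$. For such $j$ and $2^{j+1}\le N<2^{j+2}$, the resulting policy has $J_N^\mu\ge\epsilon_{2^{j+1}}\ge\epsilon_N$.
\end{proof}

For example, a surplus of $(\log N)^{-2}$ is sustainable here, while $(\log N)^{-1}$ is not.

\subsection{Discussions}
The surplus in case (B) comes from the way performance is scored. By \eqref{eq:Z}, every policy in a communicating MDP has $\E\R_N/\E\C_N\le\rho+O(1/N)$. Yet, by the expected ratio, Algorithm~\ref{alg} beats each stationary policy at every sufficiently large horizon. An evaluator who averages the ratios of separate runs therefore rewards an effect that disappears if rewards and costs are pooled first.

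Cases (B) and (C) require an exact tie between behaviors with different cost rates. Such ties occur, for instance, when jobs of different sizes have the same mean yield per unit cost. A generic change of the rewards removes the tie, but the effect persists over a long range. If the rewards change by at most $\delta$, then $J_N^\mu-J^\varphi$ changes by at most $2\delta/c_{\min}$. So, for small $\delta$, the policy of case (B) remains ahead from a fixed horizon up to horizons of order $\delta^{-2}$.

\section{Conclusion}
We studied how far one policy can keep its expected reward-to-cost ratio above the optimal efficiency while satisfying an LTL task. For communicating product MDPs, we obtained a four-case classification. In the square-root case, we determined the coefficient up to an absolute factor and proved a sharp bound in terms of Shepp's constant. For general MDPs, we obtained a dichotomy whose integral test is sharp in the worst case. We have not determined the exact coefficient for each MDP in case (B), or the possible rates for each non-communicating MDP with $J^\circ=J^\varphi$.

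\appendices
\section{Auxiliary Results and Proofs}

\begin{proof}[Proof of Claim~\ref{cl:block}]
Given the past, the first $|S|$ steps of a block visit any prescribed state of $\EC$ with probability bounded away from $0$. The conditional Borel--Cantelli lemma gives the first assertion.

For each vertex $y_j$, the Poisson equation gives $g_j$ with $f-\ip{y_j}{f}=g_j-Pg_j$ on the pairs used by its unichain policy. By \eqref{eq:tele}, the sum of $f$ over a complete block with label $x$ is the block length times $\ip{x}{f}$, plus bounded martingale increments, plus $O(1)$.

There are $O(N^{1/3})$ blocks up to time $N$. The martingale increments have a sum of $L^2$ norm $O(\sqrt N)$, and the unfinished block has length $O(N^{2/3})$. This proves the second assertion. For the third, use $f\ge0$ to extend $N$ to the end of its block, and take expectations.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:value}]
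Consider the problem in which the controller must stop w.p.1, naming an MAEC $\EC$ that contains the current state, and is paid $\rho(\EC)$. Stopping w.p.1 is possible from every state. Let $\hat v$ be the value of this problem.

Shift all payments so that they are positive, and pay $0$ for never stopping. The resulting finite total-reward problem has an optimal stationary policy \cite{puterman}. This policy stops w.p.1, since otherwise it would have a closed class with payoff $0$ and positive value. So $\hat v$ is attained, $\hat v\ge P\hat v$, and $\hat v\ge\rho(\EC)$ on each MAEC $\EC$. Within an EC, the set of minimizers of $\hat v$ is closed under transitions, so $\hat v$ is constant there.

Let $\mu\in\Pi^\varphi$. Then $\EC_\infty$ lies in an MAEC w.p.1. By (F1), $\limsup_N\R_N/\C_N\le\lim_n\hat v(s_n)$ w.p.1. Since $\hat v(s_n)$ is a bounded supermartingale, Fatou's lemma gives
\[
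\limsup_NJ_N^\mu\le\E\hat v(s_t)\le\hat v(s_0).
\]

Conversely, follow the optimal stopping policy. When it names $\EC$, start the block policy on $\EC$ with a constant label attaining $\rho(\EC)$. By Claim~\ref{cl:block}, the task holds w.p.1 and $J_N^\mu\to\hat v(s_0)$. The initial state was arbitrary, so $v=\hat v$. In a communicating MDP, every MAEC can be reached w.p.1, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mart}]
We use the Skorokhod embedding for martingales \cite[Theorem~A.1]{hh}, embedding each increment according to its conditional law. On an extended space, $Y_t=W_{T_t}$ for a Brownian motion $W$ and stopping times $0=T_0\le T_1\le\cdots$. Given the past, $T_t-T_{t-1}$ has mean $\langle Y\rangle_t-\langle Y\rangle_{t-1}$ and second moment $O(K^4)$. After Brownian scaling,
\[
\xi=W_\tau,\qquad \E\tau\le K^2,\qquad \E(\tau-w)^2=O(K^4/N).
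\]
It therefore suffices to prove the three inequalities with $\tau$ in place of $w$.

The process $\Psi(u+t,W_t)$ is a nonnegative martingale. By \eqref{eq:shepp}, it dominates $W_t^+/(u+t)$. Optional stopping gives \eqref{eq:m1}.

Since $W^+$ is a submartingale and $\E\tau<\infty$, the number $\E W_{\tau\wedge z}^+$ is at most $\E W^+_\tau$ and at most $\E W_z^+=\sqrt{z/2\pi}$. Moreover,
\begin{align*}
\E|W_\tau-W_{\tau\wedge z}|&\le\sqrt{\E(\tau-z)^+},\\
\E|W_z-W_{\tau\wedge z}|&\le\sqrt{\E(z-\tau)^+}.
\end{align*}
These bounds give \eqref{eq:m2} and \eqref{eq:m3}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:post}]
Take $\gamma>0$ with $e_N(\nu)\ge\gamma$ for large $N$, and $L\ge0$ with $e_N(\nu^t)\ge-L$ for all $t,N$. Choose $t_1<t_2<\cdots$ recursively so that, for all $N>t_j$,
\[
\epsilon_N\le r_N/j^2\quad\text{and}\quad e_N(\nu^{t_i})\ge-1/j^2\ \text{ for all }i<j .
\]
Let $\mu$ select $\nu^{t_j}$ with probability $1/(j(j+1))$. Then $\mu\in\Pi^\varphi$.

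Let $t_j<N\le t_{j+1}$. The policies with index greater than $j$ have total probability $1/(j+1)$, and they agree with $\nu$ for $N$ steps. Hence, for large $j$,
\[
e_N(\mu)\ge\frac\gamma{j+1}-\frac L{j(j+1)}-\frac1{j^2}\ge\frac1{j^2}\ge\frac{\epsilon_N}{r_N}.\qedhere
\]
\end{proof}

\end{document}
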